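# Observational Equivalence in Graphical Models of Missing Data: Completeness Results for DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

To choose among graphical models of missing data, one must know which of them incomplete data can tell apart. For fully observed directed acyclic graphs (DAGs), the answer is the theorem of Verma and Pearl. We prove the corresponding theorem for missing data DAGs without hidden variables, assuming finite state spaces and a positive missingness mechanism. The graphs may contain self-censoring edges and colluders, so neither the full law nor the target law need be identified. We attach to each graph a closure, computable in polynomial time, and show that two graphs generate the same set of observed data distributions if and only if their closures have the same adjacencies and v-structures. In particular, this set always determines the Markov equivalence class of the target graph, and every edge from a variable to the missingness indicator of another variable.

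## 1. Introduction

Nabi, Bhattacharya and Shpitser (2020) proved that the full law of a missing data DAG is identified exactly when the graph has no self-censoring edge and no colluder. One of their motivations was model selection. They wanted to learn both the substantive graph and the causes of missingness, without confining the search to submodels of one identified model. Their criterion does not by itself achieve this, since they also show that every graph meeting it is a submodel of the no self-censoring model. Moreover, the rivals that most concern an analyst are usually the graphs that fail the criterion. Comparing such graphs raises a prior question: when do two missing data DAGs imply the same model for the observed data?

Earlier work answers parts of this question. Missingness at random can reproduce the fit of any nonignorable model (Gill, van der Laan and Robins, 1997; Molenberghs et al., 2008). The permutation model is also saturated (Robins, 1997; see also Saki and Faghihi, 2026). Closest to our work, Mohan and Pearl (2014) study which independences in a missing data graph are testable, and Nabi and Bhattacharya (2023) derive testable restrictions for several classes of graphs. Wang, Liu and Luo (2026) compare a fixed list of self-censoring graphs for two outcomes. Structure learning methods restrict the mechanism in advance (Gain and Shpitser, 2018; Tu et al., 2019; Sethuraman, Nabi and Fekri, 2024). We know of no equivalence criterion for arbitrary missing data DAGs.

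We give a sound and complete criterion, for graphs without hidden variables, finite state spaces and positive mechanisms. It shows that ambiguity beyond Markov equivalence is confined to the self-censoring edges and colluders of an explicitly computable set of variables. The observed data model can therefore determine a graph up to Markov equivalence even when that graph does not identify the full law.

## 2. Preliminaries

For a vertex $v$ of a DAG $H$, we write $\mathrm{pa}_H(v)$ for its parents and $\mathrm{nb}(v)$ for the vertices adjacent to it. The subgraph induced by $S$ is $H[S]$, and $H-v$ is $H$ with $v$ deleted. A *v-structure* is a triple $a\to c\leftarrow a'$ with $a,a'$ nonadjacent. A law is *Markov* to $H$ if it is a product of kernels $p(v\mid\mathrm{pa}_H(v))$.

Two DAGs are *Markov equivalent* if they have the same Markov laws. This holds if and only if they have the same adjacencies and v-structures (Verma and Pearl, 1990).

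## 3. Missing Data Models

The *target variables* are the fully observed variables $O$ and the potentially missing variables $X_i$. We omit the superscript in the customary notation $X_i^{(1)}$. Each $X_i$ has a binary *indicator* $R_i$, and we call $\{X_i,R_i\}$ a *pair*. The proxy $X_i^*$ equals $X_i$ if $R_i=1$, and equals "?" otherwise. The *full law* is that of $(O,X,R)$, and the *observed law* is that of $(O,X^*,R)$.

As in Mohan, Pearl and Tian (2013), a *missing data DAG* has no edge from an indicator to a target variable. Proxies have no children, and we leave them out of the graph. The edge $X_i\to R_i$, denoted $e_i$, is *self-censoring*. A structure $X_i\to R_j\leftarrow R_i$ is a *colluder* of index $i$ (Bhattacharya et al., 2019).

### 3.1 Equivalence in Missing Data Models

Fix, for each target variable, any finite state space with at least two values. Call two of these values $0$ and $1$. The mechanism is *positive* if $p(r\mid o,x)>0$ for all $r$ whenever $p(o,x)>0$. As in Nabi et al. (2020), the target law itself need not be positive.

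Let $\mathcal M(G)$ be the set of observed laws of full laws that are Markov to $G$ and have a positive mechanism. Two graphs on the same variables are *observationally equivalent* if $\mathcal M(G)=\mathcal M(G')$.

## 4. Incompleteness of Markov Equivalence

Markov equivalence is sufficient for observational equivalence, but it is not necessary. The following scenarios show what a complete criterion must capture. Each claim follows from Theorem 2 below.

**Setup.** A survey records age $O$ and asks about income $X_1$, debt $X_2$ and a third item $X_3$. Each graph has only the variables and edges listed.

**Scenario 1.** Take $X_1\leftarrow O\to R_1$. Adding $X_1\to R_1$ leaves the observed model unchanged, which is the familiar untestability of missingness at random. If $O\to R_1$ is absent, adding the same edge does change the model.

**Scenario 2.** Take $X_2\to R_1\to R_2\leftarrow X_1$. Reversing $R_1\to R_2$ destroys one v-structure and creates another, yet the two graphs are observationally equivalent. Adding either self-censoring edge changes the observed model.

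**Scenario 3.** To the first graph of Scenario 2, add $X_1\to X_2$, an isolated $X_3$, and edges from $X_2$, $R_1$ and $R_2$ into $R_3$. Now $X_1\to R_1$ can be added without changing the observed model. This is no longer true once $R_2\to R_3$ is deleted, although that edge involves neither $X_1$ nor $R_1$.

The reason is that an unseen $X_1$ can carry information from $X_2$ to $R_2$, imitating self-censoring of $X_2$. Whether this is detectable depends on the surroundings of $X_2$. Our criterion is accordingly recursive.

## 5. Observational Equivalence in DAGs

Consider a graph $H$ with a designated set of *open* indices. For each open $i$, the vertices $X_i$ and $R_i$ are present and nonadjacent.

**Definition 1.** An open index $i$ is *tame* if the following hold.

- **(T1)** Every neighbor of $X_i$ is adjacent to $R_i$.
- **(T2)** If $a,a'$ are nonadjacent neighbors of $X_i$ that do not form a pair, then $a\to X_i\leftarrow a'$.
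- **(T3)** If $X_i\to c\leftarrow z$ is a v-structure with $z\ne R_i$, then $R_i\to c$, and $z$ is a parent of every common child of $X_i$ and $c$.

It is *strongly tame* if in addition:

- **(T0)** Every parent of $R_i$ is adjacent to $X_i$.

A *partner* of $i$ is an open index $j$ with $X_j,R_j\in\mathrm{nb}(X_i)$. A *block* is a possibly empty set of strongly tame indices, each of which has exactly the other members as its partners.

**Definition 2.** An open index $i$ is *silent* in $H$ if it is tame, $\mathrm{pa}(R_i)$ contains no open pair, and its set $J$ of partners satisfies one of the following in $H-X_i$:

- $J$ is contained in a block;
- $J=\{j\}$, where $j$ is strongly tame and silent.

In $H-X_i$, the index $i$ is no longer open.

For a missing data DAG $G$, define $N(G)$ as follows. Start with $N=\{i:e_i\in G\}$ and declare all other indices open. While some index is silent, add it to $N$, so that it ceases to be open. The graph itself is not changed.

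This takes polynomial time. The only possible block containing $j$ consists of $j$ and its partners, and the recursion in Definition 2 does not branch.

**Theorem 1.** *Every missing data DAG $G$ has a closure $\bar G$: a DAG with $\mathcal M(\bar G)=\mathcal M(G)$, whose adjacencies are those of $G$ together with the pairs indexed by $N(G)$, and whose v-structures are those of $G$ except the colluders with index in $N(G)$. The closure may have edges from indicators to target variables.*

**Theorem 2.** *In the setting of Section 3.1, two missing data DAGs $G$ and $G'$ are observationally equivalent if and only if*

1. *they have the same adjacencies, apart from self-censoring edges;*
2. *$N(G)=N(G')$; and*
3. *they have the same v-structures, apart from colluders with index in $N(G)$.*

*Equivalently, $\bar G$ and $\bar G'$ are Markov equivalent.*

The criterion does not depend on the state spaces. The proofs, given in the Appendix, allow silent indices to be added in any order. Taking $G'=G$ therefore shows that $N(G)$ does not depend on the order.

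In Scenario 2, both graphs have $N=\{1,2\}$. In Scenario 3, index $1$ is silent because $\{2\}$ is a block in $G-X_1$. Deleting $R_2\to R_3$ makes index $2$ violate (T1).

## 6. Consequences for Model Selection

**Corollary 1.** *The set $\mathcal M(G)$ determines the Markov equivalence class of the graph on the target variables, the adjacencies among indicators, and every edge from a target variable to an indicator other than its own.*

**Corollary 2.** *Suppose every $X_i$ has a neighbor, other than $R_i$, that is not adjacent to $R_i$. Then a missing data DAG is observationally equivalent to $G$ if and only if it is Markov equivalent to $G$.*

Any pattern of self-censoring edges and colluders is compatible with this hypothesis: it suffices to give each $X_i$ a covariate of its own. The hypothesis also holds for the two smoking and bronchitis DAGs of Nabi et al. (2020). Hence no non-identified missing data DAG has the same observed model as either of them.

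**Corollary 3.** *Observationally equivalent graphs have the same supremum of the observed data likelihood on every sample. Inequivalent graphs can be labelled $G,G'$ so that, for every $\delta>0$, the following holds on a nonempty relatively open set of strictly positive full laws of $G$. Under i.i.d. sampling, penalized likelihood with $o(n)$ penalties almost surely prefers $G$, for all large $n$, to the model of $G'$ with $p(r\mid o,x)\ge\delta$.*

## 7. Conclusion

We have characterized when two missing data DAGs describe the same observed data model, whether or not they identify the full law. The resulting classes are the objects that a likelihood-based search can hope to distinguish.

The theorem concerns equality of models. Inequivalent models can overlap or be nested, so a particular observed law need not single out one class. We leave open the characterization of inclusion, as well as hidden variables and infinite state spaces.

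---

# Appendix

Appendix A gives two graphical lemmas. Appendix B proves Theorem 1. It combines the replacement of unidentified pattern-mixture components (Little, 1993; Molenberghs et al., 2008) with vertex elimination by arc reversal (Shachter, 1986). Appendix C proves completeness. Its use of laws with restricted support to separate graphs is familiar from hidden variable models (Evans, 2016; Ansanelli, Wolfe and Spekkens, 2025).

## A. Graphical Lemmas

Call a DAG *regular* if, for every open $j$:

- **(C1)** no indicator is an ancestor of $X_j$;
- **(C2)** every common child of $X_j$ and $R_j$ is an indicator.

Missing data DAGs and their induced subgraphs are regular.

A neighbor of $X_i$ is *early* if it is a parent of $R_i$, and *late* if it is a child of $R_i$. In a regular DAG, late neighbors are indicators and are children of $X_i$. A partner $j$ is early or late according as $R_j$ is. We often use (T2) in the following form: a child of $X_i$ is adjacent to every other neighbor of $X_i$ with which it does not form a pair.

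**Lemma 1.** *Let $k,m$ be tame in a regular DAG, with $X_k,X_m$ adjacent. Then*
$$\mathrm{nb}(X_m)\subseteq \mathrm{nb}(X_k)\cup\{X_k,R_k\}.\tag{1}$$
*If $m$ is an early partner of $k$, then $m$ is strongly tame.*

*Proof.* If $a$ violates (1), then (T2) for $m$ gives a v-structure $X_k\to X_m\leftarrow a$. Now (T3) for $k$ gives $R_k\to X_m$, contrary to (C1).

If $R_m$ is early, then by (T3) for $k$, each of its parents other than $X_k$ is adjacent to $X_k$. By (1) with $k$ and $m$ exchanged, that parent is adjacent to $X_m$. ∎

**Lemma 2.** *Let $i$ be tame in a regular DAG $H$.*

*(a) If $H$ is an induced subgraph of a missing data DAG, then directing into $X_i$ all edges between $X_i$ and target variables gives a Markov equivalent DAG.*

*(b) Suppose all nonadjacent pairs are open and $\mathrm{pa}(R_i)$ contains no open pair. Let $Z$ be the set of early neighbors of $X_i$. Directing all edges between $Z$ and $X_i$ into $X_i$ gives a Markov equivalent DAG $\tilde H$. Adding $R_i\to X_i$ to $\tilde H$ gives a DAG $H^i$ whose v-structures are those of $H$ except the colluders of $i$. If $i$ is strongly tame, $H^i$ is Markov equivalent to $H+e_i$.*

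*Proof.* In (a), no cycle arises because $X_i$ becomes a sink among the target variables. In (b), the remaining children of $X_i$ are children of $R_i$, so they are not ancestors of $Z\cup\{R_i\}$.

In both parts, only edges to early children are reversed. By (T3), this destroys no v-structure. By (T2), it creates none, because the new parents of $X_i$ contain no nonadjacent pair.

The edge $R_i\to X_i$ creates no v-structure since $Z\subseteq\mathrm{pa}(R_i)$, and it shields exactly the colluders of $i$. Under (T0), adding $e_i$ to $H$ has the same effect. ∎

## B. Proof of Soundness

The next lemma removes the edge $R_i\to X_i$. For the induction, it is stated relative to an event $C$.

**Lemma 3.** *Let $H$ be regular, with all nonadjacent pairs open, and let $i$ be silent. Let $T\subseteq\mathrm{pa}(R_i)$ consist of indicators whose target variables are absent from $H$. Members of $T$ may have any finite state space. Let $C$ be an event determined by $T$. Assume either that $i$ is strongly tame, or that $T=\emptyset$ and $C$ is the sure event.*

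*Let $P$ be Markov to $H^i$, with $X_i\perp R_i\mid Z$ outside $C$. Suppose that changing the value of an indicator outside $T$ preserves the support of $P$. Then some $P'$ Markov to $H$ satisfies:*

1. *$P'=P$ outside $C$;*
2. *$P'$ and $P$ agree after each open $X_j$ is masked on $\{R_j=0\}$;*
3. *$P'$ and $P$ have the same support;*
4. *$P'(v\mid\mathrm{pa}_H(v))=P(v\mid\mathrm{pa}_H(v))$ whenever $v\notin T$ is nonadjacent to at least one member of $T$.*

*Proof.* We use induction on the number of open indices. Write $X=X_i$, $R=R_i$ and $F=C\cap\{R=0\}$. Let $J$ be the set of partners of $i$, and let $e_J$ be their self-censoring edges. All partners are late, since $\mathrm{pa}(R)$ contains no open pair. Note that $T\subseteq Z$.

**Step 1: eliminate $X$ on $F$.** Let $c_1,\dots,c_n$ be the late neighbors of $X$ in topological order. In $H^i+e_J$, (T2) shows that $c_l$ has all of $Z,X,R,c_1,\dots,c_{l-1}$ as parents. By (T3), it also has every other parent of $c_1,\dots,c_{l-1}$ as a parent. On $F$, put
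$$M_l=\sum_x p(x\mid z,R=0)\prod_{h\le l}p(c_h\mid \mathrm{pa}(c_h)),\qquad M_0=1 .$$
Then $M_l/M_{l-1}$ is a kernel for $c_l$ given its parents in $H^i+e_J$ other than $X$. Define it arbitrarily where $M_{l-1}=0$.

On $F$, use these kernels and set $X=0$. Keep all other kernels. This is legitimate because the parents of $X$, and those of each $c_l$, determine whether $F$ occurs. The resulting law $P_1$ equals $P$ outside $F$ and has the same margin without $X$.

Now regard $(X,R)$ as the state of the single vertex $R$. Then $P_1$ is Markov to $H_0+e_J$, where $H_0=H-X$. Put $T'=T\cup\{R\}$. Changing an indicator outside $T'$ preserves the support of $P_1$.

**Step 2: order the edges to be removed.** We claim that there is a list $k_1,\dots,k_r$ containing $J$ such that, with $H_s=H_0+e_{k_1}+\dots+e_{k_s}$, each $k_s$ is silent and strongly tame in $H_{s-1}$, and $T'\subseteq\mathrm{pa}(R_{k_s})$.

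Step 1 gives $T'\subseteq\mathrm{pa}(R_j)$ for $j\in J$. This proves the claim if $J$ is empty or the second case of Definition 2 holds.

Otherwise, list the block containing $J$ in the topological order of its indicators. Adding the self-censoring edge of one member preserves strong tameness of the others, because their target variables are adjacent. Deleting one member's target variable preserves it too.

In $H_{s-1}$, the partners of $k_s$ are thus the later members, and they form a block in $H_{s-1}-X_{k_s}$. By (T0), an open pair in $\mathrm{pa}(R_{k_s})$ would be an early partner, and none remains. Hence $k_s$ is silent.

By (T0), $T'\subseteq\mathrm{nb}(X_j)$ for $j\in J$. By (1) and (T1), all of $T'$ is then adjacent to $X_{k_s}$ and to $R_{k_s}$. Since $\mathrm{pa}(R)$ contains no open pair, $R\to R_{k_s}$. Acyclicity gives $T'\subseteq\mathrm{pa}(R_{k_s})$.

**Step 3: remove them.** Apply the induction hypothesis for $s=r,\dots,1$, with $T'$ and $F$ in place of $T$ and $C$. By Lemma 2, $H_s$ is Markov equivalent to $(H_{s-1})^{k_s}$. The required independence outside $F$ holds because the law there remains $P$, and $H^i$ lacks $e_{k_s}$.

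We obtain a law $P_2$, Markov to $H_0$, that satisfies properties 1–4 relative to $P_1$, $T'$ and $F$.

**Step 4: restore $X$.** Outside $F$ we have $P_2=P$. There, the conditional law of $X$ given $R$ and $\mathrm{pa}(R)$ is $p(x\mid z,R=1)$. On $F$ we have $X=0$.

Consider a child $v$ of $R$ in $H$.

- If $T\not\subseteq\mathrm{pa}(v)$, then $v$ is not a child of $X$ and is nonadjacent to a member of $T$. By property 4 it retains its original kernel.
- If $T\subseteq\mathrm{pa}(v)$, its parents determine $F$. It retains its original kernel outside $F$. On $F$, its kernel can be taken free of $x$.

So $P_2$ is Markov to $H^i$, with no kernel other than that of $X$ involving $x$ on $F$. Replace the kernel of $X$ on $F$ by $p(x\mid z,R=1)$. The result $P'$ is Markov to $\tilde H$, hence to $H$, and satisfies properties 1 and 2.

By (T2), a vertex as in property 4 is not $X$, $R$ or a neighbor of $X$. No step changed its kernel, so property 4 holds.

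For property 3, a configuration $w\in F$ has $P'(w)>0$ exactly when $P(w_{-X})>0$ and $p(x\mid z,R=1)>0$. By the support assumption, the second condition is equivalent to $p(x\mid z,R=0)>0$. Both conditions are clearly necessary for $P(w)>0$.

Conversely, they make every kernel of $P$ positive at $w$, except possibly those of the $c_l$. The $c_l$ are indicators outside $T$, so their kernels are positive after any history of positive probability. Proceeding in topological order gives $P(w)>0$. ∎

**Proof of Theorem 1.** Start with $H=G$, and replace $H$ by $H^i$ whenever $i$ is added to $N$. By Lemma 2, the adjacencies and v-structures change as claimed. Edges between indicators never change.

The graph stays regular. Indicators and moved variables have only indicators and moved variables as children, which gives (C1). Every v-structure of $H$ is one of $G$, which gives (C2).

We must check that an index silent in $G$ is silent in the current $H$. Partners are the same in both graphs. For open $j$ we have $\mathrm{pa}_H(R_j)\subseteq\mathrm{pa}_G(R_j)$. Thus (T0), (T1), (T2) and the condition on open pairs pass from $G$ to $H$.

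For (T3), a v-structure $X_j\to c\leftarrow z$ of $H$ with $z\neq R_j$ is one of $G$, so $R_j\to c$ in both graphs. A common child $c'$ of $X_j$ and $c$ in $H$ is then late, hence an indicator, hence a common child in $G$. So $z$ and $c'$ are adjacent, and $z\to c'$ by acyclicity.

These arguments remain valid after deleting open target variables, so silence passes to $H$. Lemma 3 with $T=\emptyset$ gives $\mathcal M(H^i)\subseteq\mathcal M(H)$, where property 3 preserves positivity. The reverse inclusion holds because $\tilde H$ is a subgraph of $H^i$. ∎

## C. Proof of Completeness

Assume $\mathcal M(G)=\mathcal M(G')$. Unless stated otherwise, "open" now means outside $N(G)$.

### C.1 Induced subgraphs

Let $\mathcal O(H[S])$ be the set of observed laws of all binary laws Markov to $H[S]$, with no positivity requirement. A target variable whose indicator is outside $S$ is always observed. A *representation* of an observed law is a Markov full law that produces it. By compactness of the kernels, representations of convergent observed laws have a subsequence converging to a representation of the limit.

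A constant vertex can be added to or deleted from a Markov law. In the constructions below, *bits* are independent and fair.

**Lemma 4.** *For any DAGs with $\mathcal M(H)=\mathcal M(H')$ and any $S$, we have $\mathcal O(H[S])=\mathcal O(H'[S])$.*

*Proof.* Take a strictly positive binary law Markov to $H[S]$. Set the target variables outside $S$ to $0$. Let each indicator outside $S$ independently equal $0$ with probability $\varepsilon$.

The observed law has an $H'$-representation with positive mechanism. Positivity makes its target support equal to the support of the complete cases. So its target variables are binary in $S$ and constant outside $S$.

Let $\varepsilon\to0$ and delete the constant vertices. Since strictly positive laws are dense in the model, this proves one inclusion. The other is symmetric. ∎

Write $\mathcal O[S]$ for the set shared by $G$, $G'$ and, by Theorem 1, $\bar G'$.

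**Lemma 5.**

*(a) $G$ and $G'$ have the same adjacencies, apart from self-censoring edges.*

*(b) They have the same v-structures, apart from colluders.*

*(c) Let $X_i\to c\leftarrow z$ be a v-structure with $z\ne R_i$. If one graph has $c\to R_i$ and lacks $e_i$, then the other has $c\to R_i$.*

*(d) If both graphs lack $e_i$, and (T1)–(T3) hold for $i$ in one, then they hold in the other.*

*Proof.* On a set containing no pair, $\mathcal O[S]$ is an ordinary DAG model. This proves (a), and (b) for triples containing no pair.

The remaining case of (b) is $X_i\to R_i\leftarrow z$. Let $X_i,z$ be bits, with $R_i=1$ exactly when $X_i=z$. A graph on these three vertices that satisfies (a) and lacks this v-structure implies $X_i\perp z\mid R_i$, which visibly fails.

For (c), suppose the other graph has $R_i\to c$. In it, let $X_i,z,R_i$ be bits, with $c=0$ exactly when $R_i=1$ and $X_i\ne z$. The variable $z$ is visible on $\{c=1\}$.

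A representation in the first graph has $X_i\perp R_i\mid(c,z)$, and hence $X_i=z$ on $\{c=1\}$. Each of $\{X_i=z=0\}$ and $\{X_i=z=1\}$ then has probability at least $3/8$. This contradicts $X_i\perp z$.

For (d), parts (a)–(c) transfer (T1), (T2) and the first assertion of (T3). Suppose that in the second graph a common child $c'$ of $X_i$ and $c$ is nonadjacent to $z$.

- If $\{z,c'\}$ is not a pair, (T3) forces the v-structure $z\to c\leftarrow c'$ in the first graph only.
- If it is a pair, (c) applied to that pair gives $c\to c'$ in the first graph. Then (T3) forces the v-structure $z\to c'\leftarrow X_i$ in the first graph only.

Both contradict (b). ∎

### C.2 Disputed indices

An open index $i$, with $X=X_i$ and $R=R_i$, is *disputed* if it has one of three types. To each type we attach graphs $\Pi,K$ and a vertex $b$.

- **Type A:** $e_i\in G'$. Put $\Pi=G'$, $K=G$ and $b=R$.
- **Type B:** $e_i\notin G'$ but $i\in N(G')$. Put $\Pi=\bar G'$, $K=G$ and $b=R$.
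- **Type C:** $i\notin N(G')$, and some child $b$ of $X$ has $R\to b$ in one of $G,G'$ and $b\to R$ in the other. Call the former graph $\Pi$ and the latter $K$.

We record two facts about types A and C.

**(†)** *In type C, every parent of $b$ other than $X,R$ is adjacent to $X$. In types A and C, if $z\notin\mathrm{nb}(X)$ is a parent of $R$ in both graphs, then the type is C and $\{z,b\}$ is a pair, nonadjacent in $\Pi$.*

The first fact is Lemma 5(c). For the second, type A would give the v-structure $X\to R\leftarrow z$ in $G'$ only. In type C, the first fact and acyclicity make $z,b$ nonadjacent in $\Pi$. If they were not a pair, $z\to R\leftarrow b$ would contradict Lemma 5(b).

To *thicken* a binary Markov law at $X$, mix the kernel of $X$ with weight $\varepsilon$ on $X=0$. Mix every other kernel with weight $\varepsilon$ on the uniform law, except at parent configurations that include $X=1$. Every configuration with $X=0$ then has positive probability.

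Consider a null configuration, including $X=1$, of a vertex and some of its parents. It stays null after thickening, provided that vertex's kernel is chosen to forbid it at null parent configurations too. We always make this choice.

We use thickening through the following observation.

**(★)** *In a $K[S]$-representation, $X\perp R\mid\mathrm{pa}_K(R)$. So if a parent configuration $y$ occurs with $R=1$, but never with $R=X=1$, then $X=0$ on $y$.*

For the observed law of a thickened law, $y$ does occur with $R=1$ whenever $y$ gives the value $1$ to the indicator of every pair inside $\mathrm{pa}_K(R)$. Indeed, such a $y$ extends to a configuration with $X=0$ and $R=1$ in which all of $y$ is visible.

**Lemma 6.** *Let $i$ be disputed, let $X,R\in S$, and let $q\in\mathcal O[S]$ satisfy $q(X^*=1)=0$. Assume $q(R_l=0,R=0)=0$ for each pair $\{X_l,R_l\}\subseteq S$ with $R_l\ne b$ that lies in $\mathrm{pa}_K(R)$ or, in type C, in $\mathrm{pa}_\Pi(R)$. In type C, assume also that $b\notin S$ or $R\equiv0$. Then the margin of $q$ without $X^*$ lies in $\mathcal O[S\setminus X]$.*

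*Proof.* It suffices to find a representation with $X\equiv0$. In every representation of $q$, $X=1$ implies $R=0$. It therefore implies $R_l=1$ for the pairs in the statement.

*Types A and B.* Thicken a $\Pi$-representation, keeping $\{X=R=1\}$ null. Apply (★) to its $K$-representations and let $\varepsilon\to0$. In the limit, $X=0$ whenever all these $R_l$ equal $1$. Hence $X\equiv0$.

*Type C.* If $b\notin S$, first add $b\equiv1$. Thicken a $\Pi$-representation, keeping $\{X=R=b=1\}$ null. The same argument, applied to configurations with $b=1$, gives a $K$-representation of $q$ in which $X=1$ implies $b=0$. If $b\equiv1$, we are done.

Otherwise $R\equiv0$. Thicken this $K$-representation, keeping $\{X=b=1\}$ null, but retain the rule that $R=0$ when $b=0$. Then $X=1$ is never observed, and all configurations with $X=0$ and $b=1$ occur. Since $\Pi$ lacks $e_i$ and $b\notin\mathrm{pa}_\Pi(R)$, (★) applies with $\Pi$ in place of $K$. The limit has $X\equiv0$. ∎

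### C.3 Chains

Fix a disputed index $i$, called the *root*. If it has type C, assume that $\Pi=G$, and write $b_0$ for a choice of $b$ with $R_i\to b_0$ in $G$.

For open indices $i=j_1,\dots,j_t$, put
$$G_u=G-\{X_{j_1},\dots,X_{j_{u-1}}\},\qquad T_u=\{R_{j_1},\dots,R_{j_{u-1}}\}.$$
The sequence is a *chain* if $j_2,\dots,j_{t-1}$ are undisputed and, for each $u<t$, the index $j_u$ is tame in $G_u$ and has $j_{u+1}$ as a late partner there. By induction using (T1) and (T2), each member of $T_t$ is a child of $X_{j_t}$ and a parent of $R_{j_t}$.

A set $S$ of vertices of $G_t$ that contains the pair $j_t$ is *safe* if:

- no pair in $S$ lies in $\mathrm{pa}_G(\rho)$ for any $\rho\in T_t$; and
- for a root of type C, $b_0$ can be chosen so that $\{b_0,R_i\}\not\subseteq S$ and every pair in $S\cap\mathrm{pa}_{G'}(R_i)$ contains $b_0$.

An undisputed open pair lies in $\mathrm{pa}_{G'}(R_i)$ only if it lies in $\mathrm{pa}_G(R_i)$. For the same reason, the indicator of an undisputed member of the chain is never $b_0$.

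**Lemma 7.** *Let $k=j_t$ end a chain with $t\ge2$, and let $S$ be safe. Let $P$ be a binary law Markov to $(G_t+e_k)[S]$ in which $X_k=1$ forces all of $T_t\cap S$ to be $0$.*

*(a) The observed law of $P$ lies in $\mathcal O[S]$.*

*(b) Suppose also that $X_k=1$ forces $R_k=0$, and that $P(R_l=0,R_k=0)=0$ for each pair $l$ in $S\cap\mathrm{pa}_G(R_k)$. Then the observed margin without $X_k^*$ lies in $\mathcal O[S\setminus X_k]$.*

*Proof.* Part (b) follows from (a) by thickening at $X_k$, which preserves the forcing conditions, and applying (★). We prove (a) by induction on $t$.

Let $j=j_{t-1}$ and $S^+=S\cup\{X_j,R_j\}$. Put $X_j=X_k$, and put $R_j\equiv0$ if $R_j\notin S$. By Lemma 2(a), we may assume $X_k\to X_j$. The kernel of $R_k$ can read $X_j$ in place of $X_k$. So the extended law is Markov to $G[S^+]$, and $X_j=1$ forces all of $T_t\cap S^+$ to be $0$.

If $t=2$, safety supplies the hypotheses of Lemma 6. If $t>2$, then $S^+$ is safe for the shorter chain, and (b) applies to that chain. In either case we can delete $X_j$, and then delete $R_j$ if it was added. ∎

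### C.4 Disputes force tameness

**Lemma 8.**

*(a) Every disputed index is tame in $G$.*

*(b) The last index of a chain with $t\ge2$ is strongly tame in $G_t$.*

*(c) Let $K$ be an induced subgraph of $G$ containing an open pair $k$. If $\mathcal O((K+e_k)[S])\subseteq\mathcal O(K[S])$ for all $S$, then $k$ is strongly tame in $K$.*

*Proof.* An index of type B was silent in $G'$, so Lemma 5(d) settles that type. We treat three settings together, writing $X,R$ for the pair in question.

- **I.** An index of type A or C, with its $\Pi,K,b$.
- **II.** An undisputed last index $k$ of a chain, with $K=G_t$, $\Pi=K+e_k$ and $b=R$.
- **III.** The situation of (c), with $\Pi=K+e_k$ and $b=R$.

Put $T=T_t$ in II, and $T=\emptyset$ otherwise. We prove tameness in $K$, which suffices in I by Lemma 5(d).

For each possible failure we construct a law on the set $S$ of vertices named. Its observed law lies in $\mathcal O(K[S])$, by Lemma 4, Lemma 7(a) or hypothesis. To *erase* $X$ means to apply Lemma 6, Lemma 7(b), or thickening and (★), respectively. Safety in II is checked in Step 6.

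Say that *$R$ reads $X$* in the following construction. If $b=R$, put $R=X$ and let $E$ be the sure event. Otherwise, let $R$ be a bit, put $b=1$ exactly when $R=X$, and let $E=\{b=1\}$. This is possible in $\Pi$, and $R=X$ on $E$.

**Step 1: (T0) in II and III.** Suppose $z\to R$ with $z\notin\mathrm{nb}(X)$. Take bits $X,z$, with $R=1$ exactly when $X=z$. This is impossible in $K[S]$, where $X$ is isolated.

**Step 2: (T1).** Suppose $c\in\mathrm{nb}(X)$ is nonadjacent to $R$. Let $c=X$ be a bit, and let $R$ read $X$. Then $c=R$ on $E$. But $K[S]$ makes $c$ and $R$ independent given $E$.

**Step 3: (T2).** Suppose $a,a'$ violate (T2). Let $X$ be a bit, $a=a'=1-X$, and $R\equiv0$. Erasing $X$ shows that $a\perp a'$, a contradiction.

**Step 4: the first assertion of (T3).** Let $X\to c\leftarrow z$ be a v-structure with $z\ne R$, and suppose $c\to R$ in $K$. By (†), $c\ne b$.

Suppose first that $z$ is nonadjacent to $R$. Put $\gamma=0$ if $c\in T$, and $\gamma=1$ otherwise. Take bits $X,z$, put $c=\gamma$ exactly when $(X,z)\ne(0,1)$, and let $R$ read $X$. On $E\cap\{c=\gamma\}$, the variables $(R,z)$ are visible and take exactly three values, so they are dependent. But $K[S]$ makes them independent there.

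Suppose instead that $z$ is adjacent to $R$, so that $z\to R$ in $K$. Step 1 excludes this in II and III. In I, Lemma 5(c) gives $c\to R$, and hence $z\to R$, in both graphs. By (†), the type is C and $\{z,b\}$ is a pair. Also $c\to b$ in $\Pi$, since otherwise $c\to R\leftarrow b$ would contradict Lemma 5(b).

Take bits $X,z,R$ and put $c=z$. Put $b=0$ exactly when $R=1$ and $X\ne c$. As in Lemma 5(c), a $K$-representation has $X=z$ on $\{b=1\}$, which contradicts $X\perp z$.

**Step 5: the second assertion of (T3).** Now $c$ is late in $K$. In type C it is also late in $\Pi$, by Lemma 5(c). Suppose a common child $c'$ of $X$ and $c$ is nonadjacent to $z$.

If $\{z,c'\}$ is not a pair, take bits $X,z$, put $c=1$ exactly when $X=z$, and put $c'=X$ and $R\equiv0$. Erasing $X$ gives $z\perp c'\mid c$. But visibly $z=c'$ on $\{c=1\}$.

If $\{z,c'\}$ is a pair, then $z$ is a target variable, and $b\notin\{c,c'\}$ by acyclicity in $K$. By Step 1 or (†), $z$ is adjacent to neither $R$ nor $b$. Take bits $X,z$ and put $c=Xz$. If $X=1$, put $b=0$ and $c'=1$. If $X=0$, let $b,c'$ be bits. If $b\ne R$, put $R\equiv0$.

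After erasing $X$, a representation satisfies $z\perp b$ and $z\perp c'\mid(b,c)$. The second independence determines the law of $z$ from its observed values:
$$P(z=1\mid b=1)=\tfrac12,\qquad P(z=1\mid b=0)=\tfrac13+\tfrac23\cdot\tfrac16=\tfrac49 .$$
This contradicts the first independence.

**Step 6: safety in II.** Members of $T$ occur only as $a$ or $a'$ in Step 3, and as $c$ in Step 4. In both places they vanish when $X=1$. These sets do not contain both $R_i$ and $b_0$, because $R_i\to b_0$ in $G$, whereas $a,a'$ are nonadjacent and $z\to c$.

A second pair occurs only as $\{z,c\}$ or $\{z,c'\}$. Carry out Step 4 first for all $c\in T$, where there is no second pair. It shows that a target variable $z\notin\mathrm{nb}(X)$ is not a parent of any member of $T$, in either graph. All the remaining sets are therefore safe.

**Step 7: a disputed last index $k$.** It is tame by (a). Step 1 gives (T0), provided that $\{X_k,R_k,z\}$ is safe. This set does not contain $R_i$, so the only concern is a root of type C with $R_k\to R_i$ in $G'$.

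We show that we may then take $b_0=R_k$. If $b_0\ne R_k$ is another choice, Lemma 5(b) forces $X_k\to b_0$. By (†), $X_k$ is adjacent to $X_i$. Now (T1) for $k$ in $G$ gives $X_i\to R_k$, as required. ∎

**Lemma 9.** *Let $k=j_t$ end a chain. Suppose $k$ has type A or C if $t=1$, and is undisputed if $t\ge2$. If $k$ has an early partner $m$ in $G_t$, then $k$ is strongly tame and $m$ is tame in $G_t$.*

*Proof.* Use $\Pi,K,b,E$ as in setting I or II, so that $k$ is tame in $K$. For $t\ge2$, we first check that the pair $m$ lies in no $\mathrm{pa}_G(\rho)$ with $\rho\in T_t$. We will apply this lemma only to chains in which $\mathrm{pa}(R_{j_u})$ contains no open pair of $G_u$ for $u<t$, and we take that condition as part of the hypothesis. The sets used below for undisputed $m$ avoid $T_t$, so they are safe.

**Step 1: inclusion (1) holds.** If $m$ is disputed, use Lemmas 8(a) and 1. Otherwise, both graphs have $R_m\to R_k$ and lack $e_m$. If $b\ne R_k$, Lemma 5(b) shows that $X_m$ and $R_m$ are parents of $b$ in $\Pi$.

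Suppose $c$ violates (1). By (T3) for $k$, the path $c-X_m-X_k$ has no collider, and $c$ is not a parent of $R_m$ in $K$. Construct a $\Pi$-law as follows.

- $(X_k,X_m)$ has a strictly positive dependent law $p$, with smallest entry $\kappa$.
- $c=X_m$, and $R_m$ is a bit.
- If $R_m=0$, then $R_k=b=1$.
- If $R_m=1$ and $b=R_k$, then $R_k=1$ with probability $\varepsilon\kappa/p(X_k,X_m)$.
- If $R_m=1$ and $b\ne R_k$, then $R_k=1$ with probability $\varepsilon$. In that event $b=1$ with probability $\kappa/p(X_k,X_m)$. Otherwise $b=1$.

On $E\cap\{R_m=R_k=1\}$, the variables $X_k,X_m$ are independent and fair. In a $K$-representation, $X_k$ is therefore fair and independent of $X_m$ on $E\cap\{R_m=1\}$.

Let $\varepsilon\to0$, so that $E$ becomes sure. In the limit $X_m\perp R_m\mid X_k$, and hence $X_m\perp(X_k,R_m)$. It follows that $c\perp X_k$ given $R_m=0$:

- If $c$ is a target variable, then $c\perp X_k\mid X_m$, and $R_m$ depends only on $X_k$.
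- If $c$ is an indicator, its only parent that varies on $\{R_m=0\}$ is $X_m$.

But the observed law of $(X_k,c)$ on that event is $p$, a contradiction.

**Step 2: $k$ is strongly tame.** By Lemma 8(b), only $t=1$ remains. Suppose $z\to R_k$ in $G$ with $z\notin\mathrm{nb}(X_k)$. By (1), $X_m\to R_k\leftarrow z$ is a v-structure, and it is not a colluder. So $z\to R_k$ in both graphs.

By (†), $(z,b)=(X_l,R_l)$ with $e_l\notin G$. Then $R_k\to R_l$ in $G$ and $R_l\to R_k$ in $G'$. This contradicts Lemma 5(c) for $X_l\to R_k\leftarrow X_m$.

If $m$ is disputed, the proof is complete by Lemma 8(a). Assume from now on that it is not.

**Step 3: tameness among target variables.** Let $L$ be the subgraph of $G_t$ induced by $R_m$ and all target variables except $X_k$. Take any binary law Markov to $(L+e_m)[S]$, where $X_m,R_m\in S$. Extend it by $X_k=R_m$ and $R_k=1-R_m$.

This extension is Markov to $G[S\cup\{X_k,R_k\}]$. Indeed, by (T3), all parents of $R_m$ in $L+e_m$ are adjacent to $X_k$. By Lemma 2(a), we may generate $X_k$ from them using the kernel of $R_m$, and then copy along $X_k\to R_m\to R_k$.

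Here $X_k=1$ forces $R_k=0$, and $\{R_m=R_k=0\}$ is null. Erase $X_k$ by Lemma 6 or 7(b), and marginalize the sink $R_k$. The original observed law thus lies in $\mathcal O(L[S])$. By Lemma 8(c), $m$ is strongly tame in $L$.

**Step 4: tameness in $G_t$.** Condition (T1) for $m$ follows from (1) and (T2) for $k$.

For (T2), let $a,a'$ be nonadjacent neighbors of $X_m$ that do not form a pair. By (1) and (T1) for $k$, both are neighbors of $X_k$. They are then parents of $X_k$, so they lie in $L$, where (T2) holds.

For (T3), let $X_m\to c\leftarrow z$ be a v-structure with $z\ne R_m$. If $z$ were adjacent to $X_k$, then (T2) for $k$ would make it a target variable and a parent of $R_m$. This contradicts (T0) in $L$.

So $z\notin\mathrm{nb}(X_k)\cup\{X_k,R_k\}$. Thus $c\ne X_k$, and $c\ne R_k$ by Step 2. By (T3) in $L$, $c$ is an indicator. By (1), it is a child of $X_k$.

Now (T3) for $k$ gives $R_k\to c$, and hence $R_m\to c$. By (1), every common child of $X_m$ and $c$ is a child of $X_k$, so it has $z$ as a parent. ∎

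### C.5 Proof of Theorem 2

Sufficiency follows from Theorem 1 and the Verma–Pearl theorem.

For necessity, Lemma 5 gives condition 1, and condition 3 for all v-structures except colluders. Suppose condition 2 or 3 fails. After possibly exchanging $G$ and $G'$, some index has type A, type B, or type C with $\Pi=G$. Among these, choose as root the index $i$ whose indicator comes first in a topological order of $G$. We show that $i$, or some other open index, is silent. This contradicts the construction of $N(G)$.

**The root.** Suppose $\mathrm{pa}_G(R_i)$ contains an open pair $m$. By the choice of $i$, we have $m\notin N(G')$ and $R_m\to R_i$ in $G'$. So $i$ was never silent in $G'$, and it has type A or C. By (†), $m$ is a partner of $i$.

**Building a chain.** Start with $j_1=i$. At stage $t$, the index $k=j_t$ is tame in $G_t$. If $t\ge2$, it is also strongly tame and undisputed. Three facts hold.

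- Every open pair in $\mathrm{pa}(R_k)$ is an early partner, by the preceding paragraph or by (T0).
- Every early partner is tame in $G_t$, by Lemma 9.
- Every late partner is strongly tame in $G_t-X_k$, by Lemma 8(b).

Moreover, if $m$ is a late partner and $l$ is another partner, then
$$X_l,R_l\in\mathrm{nb}(X_m).\tag{2}$$
Indeed, (T2) for $k$ makes $R_l$ adjacent to $X_m$ and makes $X_l$ a parent of $R_m$. Then (T0) for $m$ applies.

Stop if $k$ has no partner, or has a partner that is tame in $G_t$. Otherwise all its partners are late and, by Lemma 8(a), undisputed. In particular $\mathrm{pa}(R_k)$ contains no open pair, as Lemma 9 requires at later stages. Let $j_{t+1}$ be the partner whose indicator comes last. By (2), any other partner of $k$ is an early partner of $j_{t+1}$ in $G_{t+1}$. If there is one, the construction stops at the next stage.

**The last stage.** Suppose we stop with a partner $l$ that is tame in $G_t$. We claim that $k$ and its partners form a block of $G_t$.

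The index $k$ is strongly tame: use Lemma 9 if $l$ is early, and Lemma 1 if $l$ is late. Early partners are strongly tame by Lemma 1.

A late partner $m$ is strongly tame in $G_t-X_k$, so only conditions involving $X_k$ remain.

- (T0) and (T1) hold because $X_k$ is adjacent to $X_m$ and $R_m$.
- (T2) follows from (1). If $m=l$, Lemma 1 gives (1). Otherwise use (2), and apply Lemma 1 first to $l,m$ in $G_t-X_k$ and then to $k,l$ in $G_t$.
- (T3) could newly fail only through a v-structure $X_m\to X_k\leftarrow z$. But (T2) for $k$ would give $z\to R_m$, contrary to (T0) for $m$.

So all members are strongly tame. By Lemma 1, they share the same set $\mathrm{nb}(X_m)\cup\{X_m,R_m\}$. Each therefore has exactly the others as partners, which proves the claim.

**Conclusion.** Suppose we stop at $t=1$. If $i$ has no partner, it is silent. Otherwise $G$ has a nonempty block. Its first member is silent, because it has no early partner and the other members form a block after its target variable is deleted.

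Suppose we stop at $t\ge2$. Then $j_t$ and its partners, if any, form a block of $G_t$. By (2), this block contains all partners of $j_{t-1}$, so $j_{t-1}$ is silent in $G_{t-1}$. For $u<t-1$, the only partner of $j_u$ is $j_{u+1}$, which is strongly tame in $G_{u+1}$. Backward induction shows that $i$ is silent in $G$. ∎

### C.6 Proofs of the corollaries

Corollary 1 follows from conditions 1 and 3.

The hypothesis of Corollary 2 passes to $G'$ by condition 1, and it makes (T1) fail for every open index in both graphs. So in each graph $N$ is the set of self-censored indices, and conditions 1–3 reduce to the Verma–Pearl conditions.

For Corollary 3, equal models have equal likelihood suprema. Otherwise, label the graphs so that some $q\in\mathcal M(G)$ lies outside $\mathcal M(G')$. The observed laws of $G'$ with mechanism at least $\delta$ form a compact set that excludes $q$. Every strictly positive full law of $G$ close enough to a representation of $q$ thus has an observed law at positive distance from that set. By the strong law and Pinsker's inequality, the log-likelihood gap then grows at least linearly in $n$, and it dominates the penalties. ∎

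## References

Ansanelli, M. M., Wolfe, E. and Spekkens, R. W. (2025). The observational partial order of causal structures with latent variables. Preprint.

Bhattacharya, R., Nabi, R., Shpitser, I. and Robins, J. M. (2019). Identification in missing data models represented by directed acyclic graphs. *UAI*.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43.

Gain, A. and Shpitser, I. (2018). Structure learning under missing data. *PGM*.

Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. *First Seattle Symposium in Biostatistics*.

Little, R. J. A. (1993). Pattern-mixture models for multivariate incomplete data. *JASA* 88.

Mohan, K. and Pearl, J. (2014). On the testability of models with missing data. *AISTATS*.

Mohan, K., Pearl, J. and Tian, J. (2013). Graphical models for inference with missing data. *NeurIPS*.

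Molenberghs, G., Beunckens, C., Sotto, C. and Kenward, M. G. (2008). Every missingness not at random model has a missingness at random counterpart with equal fit. *JRSS B* 70.

Nabi, R. and Bhattacharya, R. (2023). On testability and goodness of fit tests in missing data models. *UAI*. arXiv:2203.00132.

Nabi, R., Bhattacharya, R. and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. *ICML*. arXiv:2004.04872.

Robins, J. M. (1997). Non-response models for the analysis of non-monotone non-ignorable missing data. *Statistics in Medicine* 16.

Saki, A. and Faghihi, U. (2026). The permutation model for finite missing-data tables. arXiv:2612.04829.

Sethuraman, M. G., Nabi, R. and Fekri, F. (2024). MissNODAG: differentiable cyclic causal graph learning from incomplete data. arXiv:2410.18918.

Shachter, R. D. (1986). Evaluating influence diagrams. *Operations Research* 34.

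Tu, R., Zhang, C., Ackermann, P., Mohan, K., Kjellström, H. and Zhang, K. (2019). Causal discovery in the presence of missing data. *AISTATS*.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

Wang, Y., Liu, Y. and Luo, S. (2026). Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026.
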